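# Phase Transition in Uniform NK Landscapes with Growing Neighborhoods: A Crossover at $2^{k+1}=\log_2 n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Culberson proved that the uniform probability model of NK landscapes has an easy phase transition when the neighborhood size $k$ is fixed. We determine how far $k$ can grow. Write $K=k+1$, let $p$ be the probability of a zero table entry, and fix $\varepsilon>0$. For every $k$ and every $p\le 1/2-\varepsilon$, the probability of solubility is $\exp(-K^2np^{2^K})+o(1)$. If $2^K\le(1-\varepsilon)\log_2 n$, a linear time test decides solubility with high probability at every $p$. If $2^K\ge(1+\varepsilon)\log_2 n$ and $K\le n^{1/10}$, the threshold is $1/2$, and typical instances just above it need resolution size $\exp(\Omega(n/K^6))$ and sum-of-squares degree $\Omega(n/K^3)$. The search problem meets a barrier earlier. If $2^K\le(1-\varepsilon)\ln n/\ln\ln\ln n$, a polynomial algorithm finds a solution or a refutation with high probability at every $p$. If $2^K\ge(1+\varepsilon)\ln n/\ln\ln\ln n$ and $K\le n^{1/10}$, there is a $p$ at which typical instances are soluble but every algorithm of average sensitivity at most $n/K^3$ fails.

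## 1. Introduction

An NK landscape (Kauffman, 1989) is a sum of $n$ local fitness functions, each depending on one variable and $k$ of its neighbors. Gao and Culberson (2002) took these functions to be binary and asked whether all of them can equal 1 at once. In their *uniform probability model*, each table entry is 0 independently with probability $p$. They proved that for fixed $k$ a polynomial algorithm solves this model with high probability. Their proof uses the fact that, until some table is entirely zero, the functions that have any zeros fall into small independent groups. They left open what happens when $k$ grows with $n$.

Later work has dealt with other models. Choi, Jung, and Kim (2008) located the transition of the fixed ratio model at $k=2$, and Chen and Tang (2025) studied real-valued landscapes with $k$ linear in $n$. For constraint satisfaction problems of fixed arity, exponential resolution bounds are known when the tables are restricted so as to exclude local contradictions (Mitchell, 2002; Molloy & Salavatipour, 2007; Gao & Culberson, 2007). Exact thresholds have been obtained by the second moment method for Boolean constraints whose arity grows at least logarithmically (Frieze & Wormald, 2005; Fan, Shen, & Xu, 2012).

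In this paper we analyze the uniform probability model for every $k$, and find that it changes character at the much smaller arity $\log_2\log_2 n$. With $K=k+1$, the solubility threshold is

$$\min\Big\{\tfrac12,\ (K^2n)^{-1/2^K}\Big\}.$$

When $2^K\le(1-\varepsilon)\log_2n$, insolubility is almost always witnessed by a single variable. The conclusion of Gao and Culberson therefore holds throughout this range, even where nearly every function has zeros. When $2^K\ge(1+\varepsilon)\log_2n$ and $K\le n^{1/10}$, the transition is hard for resolution and for sum-of-squares. For finding a solution, we give a polynomial algorithm up to $2^K=(1-\varepsilon)\ln n/\ln\ln\ln n$. From $1+\varepsilon$ times $\ln n/\ln\ln\ln n$ onward, again with $K\le n^{1/10}$, we prove a lower bound against stable algorithms. Our lower bounds concern these proof systems and this class of algorithms, not all polynomial algorithms.

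The main difficulty is that tables with about $\log n$ entries are too small to be all well behaved. Near the crossover, polynomially many of them force the value of a variable. We show that such tables can be isolated and solved first, and that the remaining tables carry weights for which the second moment method succeeds with probability tending to 1.

Section 2 gives the definitions. Section 3 determines the probability of solubility. Sections 4 and 5 treat the decision and search problems, and Section 6 discusses the implications.

## 2. NK Landscapes and the Uniform Probability Model

Throughout, $1\le k\le n-1$ and $p$ may depend on $n$, and

$$K=k+1,\qquad M=2^K,\qquad \lambda=K^2np^M.$$

The number $\varepsilon\in(0,1/2)$ is an arbitrary constant. "With high probability" (whp) means with probability tending to 1. We write $H$ for the binary entropy with natural logarithms. In proving a limit we may pass to subsequences. In particular, we may assume that $K$ is constant or tends to infinity, and that $\lambda$ has a limit in $[0,\infty]$.

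**Definition 2.1.** *An instance of $\overline N(n,k,p)$ consists of $n$ independent functions $f_1,\dots,f_n$. The arguments of $f_i$ are its main variable $x_i$ and a uniformly random ordered list of $k$ other distinct variables, its neighbors. These $K$ variables form the scope $S_i$. Each of the $M$ entries in the table of $f_i$ is independently 0 with probability $p$ and 1 otherwise. A solution is an assignment at which every $f_i$ equals 1.*

The equivalent CNF formula has one clause of length $K$ for each zero entry. A refutation of an instance means a refutation of this formula. The next notion follows Achlioptas et al. (1997).

**Definition 2.2.** *A function forbids the value $b$ of a variable $v$ in its scope if it vanishes whenever $x_v=b$. A flaw is a variable both of whose values are forbidden, by one function or by two. A table is $r$-flexible if every assignment to at most $r$ of its arguments extends to an entry equal to 1.*

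A flawed instance is insoluble, and one pass over the tables finds all flaws in linear time.

**Definition 2.3.** *For a set $A$ of functions, let $S(A)$ be the union of their scopes. The overlap of $A$ is $\mathrm{ov}(A)=\sum_{i\in A}|S_i|-|S(A)|$. A variable is shared in $A$ if it lies in at least two of these scopes.*

Connectivity refers to the bipartite incidence graph of functions and variables. A connected set $A$ has $\mathrm{ov}(A)\ge|A|-1$, with equality exactly when its incidence graph is a tree.

**Lemma 2.1.** *Let $K\le n/2$.*

*(1) For a fixed set $A$ of $a$ functions,*

$$\Pr\{\mathrm{ov}(A)\ge j\}\le\binom{Ka}{j}\Big(\frac{2Ka}{n}\Big)^j.\tag{2.1}$$

*(2) If $K\to\infty$, then whp every $A$ with $|A|\le n/K^3$ has $\mathrm{ov}(A)\le4|A|$. Such a set has at most $8|A|$ incidences with its shared variables. It can be ordered, in polynomial time, so that each member has at most 8 variables in the scopes of earlier members.*

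*Proof:* Start with the $a$ distinct main variables and reveal the $ka$ neighbors one at a time. The overlap is the number of repetitions, and each neighbor is a repetition with conditional probability at most $Ka/(n-K)$. This proves (1).

By (2.1), the expected number of sets of size $a\le n/K^3$ with overlap at least $4a$ is at most

$$\Big[\frac{en}{a}\Big(\frac{eK}{4}\Big)^4\Big(\frac{2Ka}{n}\Big)^4\Big]^a\le\Big(\frac{10}{K}\Big)^a.$$

The sum over $a\ge1$ tends to 0. A variable in $d\ge2$ scopes contributes $d-1\ge d/2$ to the overlap, which gives the bound $8|A|$. Some member of $A$ therefore has at most 8 shared variables. Put it last and order the others recursively. $\square$

## 3. Analysis of the Solubility Probability

The expected number of solutions is $(2(1-p))^n$, so the instance is whp insoluble if $p\ge1/2+\varepsilon$. We show that for $p\le1/2-\varepsilon$, flaws are whp the only obstacle. We first count flaws, then dispose of exceptional tables, and finally apply the second moment method to what remains.

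### 3.1 The Probability of a Flaw

**Lemma 3.1.** *If $p\le1-\varepsilon$, the instance has no flaw with probability $e^{-\lambda}+o(1)$.*

*Proof:* If $M>\ln^2n$, then $\lambda\to0$, and the expected number of forbidden values is at most $2Knp^{M/2}\to0$. So let $M\le\ln^2n$, which gives $K=O(\ln\ln n)$. By monotonicity in $p$, it is enough to treat the case where $\lambda$ has a finite positive limit. The following calculation holds for any such $p$.

Take one indicator for each event $f_i\equiv0$. Take another for each triple $(i,j,v)$ with $i\ne j$, indicating that $v\in S_i\cap S_j$, that $f_i$ forbids $x_v=0$, and that $f_j$ forbids $x_v=1$. Their sum $X$ is positive exactly when there is a flaw. Separating the triples according to whether $v\in\{i,j\}$, we get

$$EX=np^M\Big(1+2k+k^2\frac{n-2}{n-1}\Big)=(1+o(1))\lambda.$$

Call two indicators adjacent if they involve a common function. Each indicator is independent of the family of those not adjacent to it. The Chen–Stein bound (Arratia, Goldstein, & Gordon, 1989) gives $|\Pr\{X=0\}-e^{-EX}|\le b_1+b_2$. Here $b_1$ sums $EI\cdot EI'$ over adjacent or equal pairs, and $b_2$ sums $E[II']$ over distinct adjacent pairs.

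By symmetry among the functions, $b_1\le4(EX)^2/n$. Two distinct adjacent indicators require a connected set of two or three functions. By (2.1), the expected number of such sets, together with the choices of variables, is $nK^{O(1)}$. The two indicators also prescribe at least $3M/2$ zeros. This is clear if three functions or an identically zero function are involved. Otherwise each of two functions vanishes on two different half-cubes, and so has at least $3M/4$ prescribed zeros. Thus $b_2\le nK^{O(1)}p^{3M/2}\to0$. $\square$

### 3.2 Exceptional Functions

**Definition 3.1.** *Suppose that certain tables are declared bad. The closure $B$ is the smallest set of functions that contains every function with a bad table and is such that each function outside $B$ has at most one variable in $S(B)$.*

The proof of the next lemma uses the intermediate-size argument from bootstrap percolation (Aizenman & Lebowitz, 1988).

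**Lemma 3.2.** *Let $p\le1-\varepsilon$ and $\lambda=O(1)$. Suppose that a random table is bad with probability at most $p^{cM}$, for a constant $c\in(0,1]$. Then whp:*

*(1) the components of $B$ are trees with a bounded number of functions, and $|B|=o(n/K^3)$;*

*(2) the functions in $B$ have a common solution unless the instance is flawed.*

*Proof:* If $M>\ln^2n$, then whp $B$ is empty. So assume $K=O(\ln\ln n)$. A table is bad with probability $O(n^{-c})$, independently of the scopes. For $a=O(K)$ and $j\le2a$, (2.1) shows that the expected number of sets of $a$ functions with overlap at least $j$ and at least $s$ bad members is at most

$$n^{a-j-cs+o(a)},\tag{3.1}$$

uniformly in $a,j,s$.

Build $B$ by adding, one at a time, a function that is bad or has two variables in the scopes already chosen. At any stage, a component with $a$ members, $s$ of them bad, has $s\ge1$ and overlap at least $j=\max\{a-1,2(a-s)\}$.

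Put $a_0=\lceil8/c\rceil$. One addition merges at most $K$ components. Hence, if a component ever has more than $a_0$ members, the first such component has $a_0<a\le Ka_0+1$. If $s\ge a/4$, then $a-j-cs\le1-ca/4\le-ca/8$. If $s<a/4$, then $a-j\le-a/2$. Summing (3.1) over $a$ and $s$ shows that whp no such component appears.

For $a\le a_0$, applying (3.1) with $j=a$ and $s=1$ shows that whp every component is a tree. Finally, $|B|$ is at most $a_0$ times the number of bad tables, so whp $|B|\le n^{1-c/2}$. This proves (1).

For (2), let $A$ be a minimal insoluble subset of $B$. It is connected, so it is a tree with at most $a_0$ functions. If $|A|\le2$, it gives a flaw. Suppose $|A|\ge3$, and delete the unshared variables from its incidence tree. All leaves are now functions.

By minimality, every member of $A$ has an assignment to its shared variables that does not extend to a 1. In particular, every leaf vanishes on a half-cube. Either there are three leaves, or the tree is a path. In the second case an inner function has exactly two shared variables and vanishes on a quarter-cube. In both cases the tables of $A$ contain one of $K^{O(1)}$ patterns of at least $5M/4$ zeros. By (2.1), the expected number of such trees is at most $nK^{O(1)}p^{5M/4}\le n^{-1/4+o(1)}$. $\square$

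### 3.3 Balanced Tables

For a function $w$ on $\{0,1\}^d$, let $Ew$ be its uniform average and $\hat w(T)$ its Fourier coefficients.

**Definition 3.2.** *A table $g$ on $\{0,1\}^d$ is $(t,L)$-balanced if there is a weight $w$ with $0\le w\le Lg$, $Ew=1$, and $\hat w(T)=0$ for $1\le|T|\le t$. A table is $(t,L)$-bad if it, or some restriction obtained by fixing one argument, is not $(t,L)$-balanced.*

Thus $w$ is the density of a $t$-wise uniform distribution on the ones of $g$. Austrin and Håstad (2011) used duality and hypercontractivity to show that random sets support such distributions. We use the same tools, but need a nearly optimal bound $L$ and a very small failure probability.

**Lemma 3.3.** *Fix $t\ge1$, $p_0\in(0,1)$ and $L>1/(1-p_0)$. There is $c>0$ such that, for all large $K$ and all $p\le p_0$, a random table is $(t,L)$-bad with probability at most $p^{cM}$.*

*Proof:* Put $q_0=1-p_0$, and choose $\delta>0$ with $L(q_0-2\cdot3^t\sqrt\delta)\ge1$. Let $g$ be a random table on $\{0,1\}^d$, where $d\in\{K-1,K\}$, and put $D=2^d$.

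A fixed set $Y$ contains more than $p_0|Y|+\delta D$ zeros with probability at most

$$\min\{e^{-2\delta^2D},\ 2^Dp^{\delta D}\}\le p^{c_1D},$$

for some $c_1=c_1(\delta)>0$. To see the last inequality, use the second bound when $p\le2^{-2/\delta}$ and the first otherwise.

The sets $\{P>s\}$, with $P$ a real polynomial of degree at most $t$, form a family of VC dimension at most $(d+1)^t$. By the Sauer–Shelah lemma there are at most $(D+1)^{(d+1)^t}=e^{o(D)}$ of them. Hence, except with probability $p^{c_1D/2}$,

$$E[g\,1_{P>s}]\ge q_0E[1_{P>s}]-\delta\qquad\text{for all such }P\text{ and }s.\tag{3.2}$$

We claim that (3.2) makes $g$ balanced. Otherwise the compact convex set $\{(\hat w(T))_{|T|\le t}:0\le w\le Lg\}$ misses the point $(1,0,\dots,0)$. A separating hyperplane gives a polynomial $P$ of degree at most $t$ with

$$EP>L\,E[gP_+],\tag{3.3}$$

where $P_+=\max\{P,0\}$. Let $m=EP_+$. Then $m\ge EP>0$ and $\|P\|_1\le2m$. Bonami's inequality $\|P\|_4\le3^{t/2}\|P\|_2$ and Hölder's inequality give $\|P\|_2\le3^t\|P\|_1$. With $R=3^tm/\sqrt\delta$, it follows that

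$$E(P-R)_+\le\frac{EP^2}{4R}\le3^tm\sqrt\delta.$$

Integrating (3.2) over $0\le s\le R$, we obtain

$$E[gP_+]\ge q_0\big(m-E(P-R)_+\big)-\delta R\ge m\big(q_0-2\cdot3^t\sqrt\delta\big)\ge m/L.$$

This contradicts (3.3). A union bound over the table and its $2K$ restrictions completes the proof. $\square$

### 3.4 The Threshold

Weighting solutions so as to remove their bias is the idea of Achlioptas and Peres (2004). Our weights remove all correlations up to order $t$, which makes the second moment ratio tend to 1. We need one estimate for sampling without replacement.

**Lemma 3.4.** *Suppose that $m\ge2k$ signs have mean $\rho$. Let $\kappa_j$ be the expected product of $j$ of them, drawn without replacement. Then $|\kappa_j|\le r^j$ for $j\le k$, where $r=|\rho|+\sqrt{2k/m}$.*

*Proof:* We may assume $r<1$. We have $\kappa_0=1$ and $\kappa_1=\rho$. Multiplying a product of $j$ signs by the sum of all the signs gives

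$$m\rho\,\kappa_j=(m-j)\kappa_{j+1}+j\kappa_{j-1}.$$

By induction, $(m-j)|\kappa_{j+1}|\le m|\rho|r^j+jr^{j-1}$. This is at most $(m-j)r^{j+1}$, because $mr(r-|\rho|)\ge2k\ge j(1+r^2)$. $\square$

**Theorem 3.1.** *Let $1\le k\le n-1$ and $p\le1/2-\varepsilon$. Whp, $\overline N(n,k,p)$ is soluble if and only if it has no flaw. Consequently,*

$$\Pr\{\overline N(n,k,p)\text{ is soluble}\}=\exp\big(-(k+1)^2np^{2^{k+1}}\big)+o(1).$$

*Proof:* By Lemma 3.1, it suffices to prove the first statement when $\lambda=O(1)$. Put $p_0=1/2-\varepsilon$ and $I(\rho)=\ln2-H((1+\rho)/2)$. Choose, in order, constants $L$, $\gamma\in(0,1)$ and $t\ge3$ such that

$$\frac1{1-p_0}<L<2,\qquad I(1-\gamma)>\ln L,\qquad(1-\gamma/2)^{t-2}\le\frac1{16}.$$

We consider three cases.

**Case 1: $K$ is constant.** Declare a table bad if it has any zero. Since $p\to0$, this has probability at most $Mp\le p^{1/2}$ for large $n$. Lemma 3.2 applies, and every extension of a solution of $B$ solves the instance.

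**Case 2: $K\to\infty$ and $K\le n^{1/6}$.** Let $B$ be the closure of the $(t,L)$-bad tables. Put $U=S(B)$, let $V$ be the set of remaining variables, and let $n'=|V|$. Condition on $B$ and on the scopes and tables of its members. By Lemmas 3.2 and 3.3, we may assume that $n'=n-o(n)$ and that $B$ has a solution. Fix the variables in $U$ to one such solution.

For each $i\notin B$, the conditioning says only that its table is not bad and that $|S_i\cap U|\le1$. These functions therefore remain independent, and their tables remain independent of their scopes. Condition also on which argument of each $f_i$, if any, is which variable of $U$. The other neighbors of $f_i$ then form a uniformly random list of distinct elements of $V\setminus\{i\}$.

Let $g_i$ be the restricted table. It is balanced. Its distribution is invariant under translations $y\mapsto y\oplus\sigma$, because translations preserve both the original distribution and badness. We may thus generate it as $g_i(y)=h_i(y\oplus\sigma_i)$, where $h_i$ is balanced and $\sigma_i$ is independent and uniform. Condition on the $h_i$, choose their weights $w_i$, and define

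$$W=2^{-n'}\sum_{x\in\{0,1\}^V}\ \prod_{i\notin B}w_i(x_{S_i\cap V}\oplus\sigma_i).$$

Then $EW=1$, and $W>0$ implies solubility.

Given assignments $x,x'$, put $\chi_v=(-1)^{x_v+x'_v}$ and let $\rho$ be the mean of these signs over $V$. Averaging the product of the two $i$th factors over $\sigma_i$ gives

$$\sum_T\hat w_i(T)^2\prod_{v\in T}\chi_v,$$

where argument positions are identified with the variables occupying them. The coefficients with $T\ne\emptyset$ sum to $Ew_i^2-1\le L-1$. Each nonzero one has $|T|>t$, so $T$ includes at least $t$ neighbors.

Now average over the neighbors, and put $\theta=n^{-2/5}$. Omitting the main variable changes the mean of the signs by $O(1/n)$, and $\sqrt{k/n}=o(\theta)$. Lemma 3.4 therefore yields

$$EW^2\le E_\rho\Big(1+(L-1)\min\{1,|\rho|+\theta\}^t\Big)^n,\tag{3.4}$$

where $\rho$ is the mean of $n'$ independent fair signs. We split (3.4) into three ranges.

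- The range $|\rho|\le\theta$ contributes at most $\exp(8n\theta^3)=1+o(1)$.
- If $\theta<|\rho|\le1-\gamma$, then $(|\rho|+\theta)^t\le4\rho^2(1-\gamma/2)^{t-2}\le\rho^2/4$. Each value of $\rho$ has probability at most $e^{-n'\rho^2/2}$. This range contributes at most $(n+1)e^{-(n'/2-n/4)\theta^2}=o(1)$.
- The range $|\rho|>1-\gamma$ contributes at most $2e^{-n'I(1-\gamma)}L^n=o(1)$.

Hence $\Pr\{W>0\}\ge1/EW^2\ge1-o(1)$.

**Case 3: $K>n^{1/6}$.** Let $Z$ be the number of solutions. Two assignments at distance $d$ agree on a given scope with probability at most $(1-d/n)^k$. Therefore

$$\frac{EZ^2}{(EZ)^2}\le2^{-n}\sum_d\binom nd\Big(1+\frac p{1-p}\Big(1-\frac dn\Big)^k\Big)^n.$$

The terms with $d\ge\gamma n/2$ contribute at most $\exp(ne^{-\gamma k/2})=1+o(1)$. The others contribute at most $e^{-nI(1-\gamma)}L^n=o(1)$. Thus $Z>0$ whp. $\square$

## 4. Analysis of the Decision Problem

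A flaw is a very short proof of insolubility. We now show that, in the absence of a flaw, neither resolution nor sum-of-squares has a short proof. For sum-of-squares we use the usual encoding, with equations $x_v^2=x_v$ and, for every zero entry, an equation setting its indicator polynomial to 0. We use two published results.

**Lemma 4.1.** *(Ben-Sasson & Wigderson, 2001) Suppose that a formula has at most $n$ variables and clauses of length at most $K$. If every resolution refutation contains a clause of length at least $w\ge K$, then every resolution refutation has size $\exp(\Omega((w-K)^2/n))$.*

**Lemma 4.2.** *(Kothari, Mori, O'Donnell, & Witmer, 2017) Consider Boolean constraints of arity between 8 and $K$ on $n'$ variables, each supporting an 8-wise uniform distribution on its satisfying assignments. Suppose that $K=o(a)$, that $a\le n'$, and that $\mathrm{ov}(A)\le4|A|$ whenever $|A|\le a$. Then every sum-of-squares refutation has degree $\Omega(a)$.*

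Lemma 4.2 is the case $\tau=9$, $\zeta=1/2$ of the framework in Section 2 of their paper. Their plausibility assumption asks that small subgraphs with $c$ constraints, $v$ variables and $e$ edges satisfy $2(e-v)\le(\tau-\zeta)c$. It holds here because $e-v$ is at most the overlap of the $c$ constraints.

**Theorem 4.1.** *Let $K\to\infty$, $K\le n^{1/10}$ and $p\le1-\varepsilon$. Whp, either the instance is flawed, or every resolution refutation has size $\exp(\Omega(n/K^6))$ and every sum-of-squares refutation has degree $\Omega(n/K^3)$.*

*Proof:* By Lemma 3.1 we may assume $\lambda=O(1)$. Apply Lemmas 3.2 and 3.3 with $t=8$, $p_0=1-\varepsilon$ and $L=2/\varepsilon$. If there is no flaw, fix $S(B)$ to a solution of $B$. Restricting a refutation increases neither its size nor its degree, so it is enough to consider the remaining tables $g_i$.

Each $g_i$ supports an 8-wise uniform distribution, and in particular is 8-flexible. Deleting variables does not increase overlaps, so Lemma 2.1(2) holds for the $g_i$. The degree bound follows from Lemma 4.2 with $a=\lfloor n/K^3\rfloor$.

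For resolution we follow the width argument of Ben-Sasson and Wigderson. Any set of at most $a$ of the $g_i$ can be satisfied one function at a time, in the order given by Lemma 2.1. Let $\mu(C)$ be the least number of the $g_i$ that together imply the clause $C$. It is at most 1 on the initial clauses, exceeds $a$ on the empty clause, and is subadditive under resolution. Every refutation therefore contains a clause $C$ with $a/2<\mu(C)\le a$.

Let $A$ be a smallest set implying $C$. For each $i\in A$, some assignment satisfies $A\setminus\{i\}$ and falsifies $C$. If at most 8 variables of $g_i$ were shared in $A$ or occurred in $C$, we could change its other variables to satisfy $g_i$ as well. That would contradict the choice of $A$. So each member of $A$ has at least 9 such variables, and counting incidences gives $9|A|\le8|A|+|C|$. Hence $|C|>a/2$, and Lemma 4.1 applies. $\square$

The next theorem locates the end of the easy transition.

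**Theorem 4.2.** *(1) If $2^K\le(1-\varepsilon)\log_2n$, then for every $p(n)$ the linear time test for flaws decides solubility correctly whp.*

*(2) There is $\eta=\eta(\varepsilon)>0$ such that the following holds when $2^K\ge(1+\varepsilon)\log_2n$ and $K\le n^{1/10}$. For fixed $p<1/2$, the instance is whp soluble. For fixed $p\in(1/2,1/2+\eta]$, it is whp insoluble and needs resolution size $\exp(\Omega(n/K^6))$ and sum-of-squares degree $\Omega(n/K^3)$.*

*Proof:* (1) For a small constant $\eta>0$, we have $(1/2-\eta)^M\ge n^{-1+\varepsilon/2}$. By Lemma 3.1 and monotonicity, the instance is whp flawed whenever $p\ge1/2-\eta$. Theorem 3.1 covers all smaller $p$.

(2) For a small constant $\eta>0$ and large $n$,

$$K^2(1/2+\eta)^M\le(1/2+2\eta)^M\le n^{-1-\varepsilon/2}.$$

Thus $\lambda\to0$ for $p\le1/2+\eta$, and whp there is no flaw. Now apply Theorem 3.1 below $1/2$, and the first moment bound and Theorem 4.1 above it. $\square$

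## 5. Analysis of the Search Problem

The algorithm of Gao and Culberson produces a solution when there is one, whereas Theorem 3.1 only asserts existence. We show that solutions can be found when $p$ is somewhat below $1/K$, and that stable algorithms fail when $p$ is somewhat above it. Comparing $1/K$ with the solubility threshold then gives a second crossover.

### 5.1 An Algorithm for Small $p$

The algorithm repairs violated functions one variable at a time, and settles a function permanently once many of its variables have been used. Similar precautions appear in the algorithms of Beck (1991) and Coja-Oghlan (2010).

**Theorem 5.1.** *Let $K\to\infty$, $K\le n^{1/10}$ and $p\le K^{-1-\varepsilon}$. There is an algorithm, polynomial in the input size $nM$, that whp returns a solution or a flaw.*

*Proof:* We may assume $\lambda=O(1)$. Put $s=\lceil4/\varepsilon\rceil+1\ge9$ and $r=3s$. Declare a table bad if it is not $(r+8)$-flexible. This has probability at most $(2K)^{r+8}p^{M/2^{r+8}}\le p^{cM}$ for a constant $c>0$. By Lemma 3.2, whp we can find either a flaw or a solution of $B$ in polynomial time.

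In the latter case, set the variables of $S(B)$ to this solution, and call the members of $B$ *finished*. A variable that has been set never changes, and an unset variable is read as 0. Repeat the following two steps.

1. Start with $A=\emptyset$. While some unfinished function outside $A$ has at least $r$ variables that are set or lie in $S(A)$, add it to $A$. Order $A$ as in Lemma 2.1, giving up if this fails. In that order, set the remaining variables of each member so as to satisfy it, and call it finished.
2. If no function is violated, stop. Otherwise select a violated function and set its first unset argument to 1.

After Step 1, every unfinished function has fewer than $r$ set variables. It therefore has at most $r$ whenever Step 1 begins. A member of $A$ has at most $r+8$ set variables when its turn comes, so it can be satisfied. There are at most $n+1$ rounds. By Lemma 2.1, it remains to prove that whp $|A|\le n/K^3$ throughout.

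Reveal the scopes, which tables are bad, and the tables in $B$. Reveal any other table in full only when its function enters $A$. Until then, reveal only the entries read in Step 2, of which there are at most $r$. Flexibility is an increasing property of a table. By Harris's inequality, each newly read entry is therefore 0 with conditional probability at most $p$.

We can thus couple the run with independent variables $z_i\sim\mathrm{Bin}(r,p)$, independent of the scopes, so that Step 2 reads at most $z_i$ distinct zero entries of $f_i$. Each selection of $f_i$ moves it to a new entry, so it is selected at most $z_i$ times. The variables it sets in Step 2 belong to the set $X_i$ of its first $r$ arguments. Define

$$Y_i=\bigcup_{j\ne i,\ z_j>0}X_j,\qquad Q=\{i:\ z_i\ge s\ \text{ or }\ |S_i\cap Y_i|\ge s\}.$$

The set $Y_i$ is independent of $S_i$. By the Chernoff bound, $|Y_i|\le2r^2nK^{-1-\varepsilon}$ except with probability $o(K^{-4})$. The event $|S_i\cap Y_i|\ge s$ needs $s-1$ neighbors in $Y_i$. Hence

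$$\Pr\{i\in Q\}\le(rp)^s+O(K^{-\varepsilon(s-1)})+o(K^{-4})=O(K^{-4}),$$

and whp $|Q\cup B|=o(n/K^3)$.

Let $F$ consist of $B$ and all functions that have entered $A$ so far. Consider a function outside $Q\cup B$ at the moment it enters $F$. In Step 2, fewer than $s$ of its variables were set by itself, and fewer than $s$ by other functions. At least $s\ge8$ of its variables therefore lie in the scopes of earlier members of $F$. As long as $|F|\le n/K^3$, this gives

$$8(|F|-|Q\cup B|)\le\mathrm{ov}(F)\le4|F|,$$

so $|F|\le2|Q\cup B|=o(n/K^3)$. Since $F$ grows one function at a time, it never reaches size $n/K^3$. $\square$

### 5.2 A Lower Bound for Stable Algorithms

We use average sensitivity, in the spirit of Varma and Yoshida (2021), to measure stability.

**Definition 5.1.** *The average sensitivity of an algorithm is the expected number of output bits that change when one uniformly chosen table is redrawn, with the scopes and the random seed kept fixed. The algorithm is stable if this number is at most $n/K^3$.*

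Running time is not restricted. For example, an algorithm is stable if it sees all the scopes and computes each output bit by adaptively reading at most $n/K^3$ tables.

The proof below uses the overlap gap method (Gamarnik & Sudan, 2014), in the sequential form of Wein (2022) and Bresler and Huang (2021). The use of a reversible chain to drive the success probability to zero is due to Huang and Sellke (2025).

**Theorem 5.2.** *Let $K\to\infty$, $K\le n^{1/10}$ and $pK/\ln^2K\to\infty$. The output of any stable algorithm whp violates more than $pn/2$ functions.*

*Proof:* Put

$$\delta=\frac{4\ln K}{K},\quad m=\Big\lceil\frac{50}p\Big\rceil,\quad\tau=\frac{K^2}n,\quad T_0=\Big\lceil\frac2\tau\Big\rceil,\quad T=2mT_0.$$

Then $H(2\delta)=o(p)$, $m\delta=o(1)$ and $\ln(mT)=o(pn)$.

Let $d=\lceil\delta n\rceil$. The probability that some $d$ scopes all avoid some $d$ variables is at most $\binom nd^2e^{-k\delta d}\le K^{-d}$ for large $K$. So whp the scopes have the following property:

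$$\text{assignments more than }\delta n\text{ apart agree on at most }\delta n\text{ scopes.}\tag{5.1}$$

Fix such scopes and a random seed. Call an assignment *good* for an instance if it violates at most $pn/2$ functions. Let $\sigma$ be the conditional probability that the output is good, and $\Delta$ the conditional average sensitivity.

Let $F_0,\dots,F_T$ be the stationary Markov chain of instances in which each step redraws each table independently with probability $\tau$. Let $x^j$ be the output on $F_j$. Call a step *smooth* if its two outputs are good for their respective instances and are at most $\delta n$ apart. Let $\pi$ be the probability that a given step is smooth.

Given the tables that are not redrawn, $F_0$ and $F_1$ are independent and identically distributed. Both outputs are therefore good with probability at least $\sigma^2$. Redrawing the tables one at a time shows that their expected distance is at most $\tau n\Delta$. Thus

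$$\pi\ge\sigma^2-\tau\Delta/\delta.\tag{5.2}$$

The transition operator $G$ restricted to smooth steps is self-adjoint for the stationary measure. Since $T$ is even, the spectral theorem and Jensen's inequality give

$$\Pr\{\text{all steps are smooth}\}=\langle1,G^T1\rangle\ge\langle1,G1\rangle^T=\pi^T.\tag{5.3}$$

We bound the left side using two events. In both we use the Chernoff bound: a sum of independent indicators with mean at least $3pn/4$ is at most $pn/2$ with probability at most $e^{-pn/24}$.

Let $E_1$ be the event that, for some $j$ and $j'\ge j+T_0$, an assignment within distance $\delta n$ of $x^j$ is good for $F_{j'}$. Given $F_j$, each table is independently redrawn by time $j'$ with probability at least $1-e^{-2}>3/4$. Hence

$$\Pr\{E_1\}\le(T+1)^2e^{nH(\delta)}e^{-pn/24}\le e^{-pn/25}.$$

Let $E_2$ be the event that there are times $j_1,\dots,j_m$ and assignments $y^1,\dots,y^m$ such that:

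- each $y^l$ is good for $F_{j_l}$;
- the assignments are pairwise more than $\delta n$ apart;
- each assignment after the first is within distance $2\delta n$ of an earlier one.

There are at most $2^n\big(m(T+1)e^{nH(2\delta)}\big)^m$ choices of times and assignments satisfying the last two conditions. Fix one. By (5.1), each $y^l$ reads at least $(1-m\delta)n\ge3n/4$ table positions read by no earlier assignment. Given the times at which tables are redrawn, entries at distinct positions are independent, whenever they are read. The first condition therefore has probability at most $e^{-mpn/24}$, and

$$\Pr\{E_2\}\le2^ne^{-mpn/25}\le e^{-n}.$$

Suppose that all steps are smooth and $E_1$ fails. Put $j_1=0$, and let $j_{l+1}$ be the first time after $j_l$ at which the output is more than $\delta n$ from all of $x^{j_1},\dots,x^{j_l}$. Since $E_1$ fails, $j_{l+1}\le j_l+T_0$. By smoothness, $x^{j_{l+1}}$ is within $2\delta n$ of an earlier selected output. So $E_2$ occurs.

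By (5.3), $\pi^T\le2e^{-pn/25}$. Since $T=O(n/(pK^2))$, we get $\pi\le\exp(-\Omega(p^2K^2))=o(1)$, uniformly in the scopes and the seed. Averaging (5.2) over both gives $E\sigma^2\le o(1)+1/(4\ln K)\to0$. $\square$

The condition on $p$ is best possible up to the factor $\ln^2K$. Consider the rule that sets $x_i=1$ exactly when $f_i(0,\dots,0)=0$. It has average sensitivity at most 1. It violates $f_i$ only if some variable of $S_i$ is 1 and the resulting entry is 0. The expected number of violations is thus at most $Kp^2n$, which is $o(pn)$ when $pK\to0$.

**Theorem 5.3.** *Let $\Lambda=\ln n/\ln\ln\ln n$.*

*(1) If $2^K\le(1-\varepsilon)\Lambda$, there is a polynomial algorithm that, for every $p(n)$, whp returns a solution or a flaw.*

*(2) If $2^K\ge(1+\varepsilon)\Lambda$ and $K\le n^{1/10}$, then at $p=K^{-1+\varepsilon/3}$ the instance is whp soluble, but every stable algorithm whp fails to find a solution.*

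*Proof:* (1) Run the flaw test, the procedure in Case 1 of Theorem 3.1, and the algorithm of Theorem 5.1, abandoning any procedure whose closure is not a forest. A forest can be solved in polynomial time by dynamic programming. We may assume $\lambda=O(1)$, and Case 1 handles constant $K$. If $K\to\infty$, then $np^M\le1$ for large $n$. Since $K\le2\ln\ln n$,

$$p\le n^{-1/M}\le(\ln\ln n)^{-1/(1-\varepsilon)}\le K^{-1-\varepsilon},$$

and Theorem 5.1 applies.

(2) Here $K\ge\ln\ln n$ for large $n$, so $M\ln K\ge(1+\varepsilon)\ln n$. Therefore

$$\lambda=nK^{2-(1-\varepsilon/3)M}\le n^{1-(1+\varepsilon)(1-\varepsilon/3-o(1))}\to0.$$

Apply Theorems 3.1 and 5.2. $\square$

## 6. Implications and Conclusions

The easy phase transition found by Gao and Culberson extends to unbounded neighborhoods, but only to very small ones. For the decision problem it persists while $k\le\log_2\log_2n-1-\varepsilon$. Once $k\ge\log_2\log_2n-1+\varepsilon$, and up to $K=n^{1/10}$, it fails for every method whose runs yield resolution refutations. These include Davis–Putnam and clause-learning solvers.

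Between $2^K=(1+\varepsilon)\ln n/\ln\ln\ln n$ and $2^K=(1-\varepsilon)\log_2n$ there is an intermediate regime. In it, solubility can be decided whp in linear time at every $p$, yet at some values of $p$ no stable algorithm can find the solutions that exist.

The results also suggest caution in applying fixed-$k$ asymptotics to benchmarks. For $k=5$ and $p=1/2$, the parameter $\lambda$ reaches 1 only at $n=2^{64}/36$. At practical sizes, the first moment bound makes the instance insoluble before flaws are likely to appear. Our hardness bounds are asymptotic, however, and do not give running times for a particular $n$.

Three questions remain. We have not determined the probability of solubility when $p\to1/2$. The gap between Theorems 5.1 and 5.2 leaves the order of the search threshold in $p$ open, and by analogy with random $k$-SAT we expect it to be $\ln K/K$. Finally, we have not shown that the algorithm of Theorem 5.1 is itself stable.

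## References

Achlioptas, D., Kirousis, L., Kranakis, E., Krizanc, D., Molloy, M., & Stamatiou, Y. (1997). Random constraint satisfaction: A more accurate picture. *Proc. CP*.

Achlioptas, D., & Peres, Y. (2004). The threshold for random $k$-SAT is $2^k\log2-O(k)$. *J. Amer. Math. Soc., 17*.

Aizenman, M., & Lebowitz, J. (1988). Metastability effects in bootstrap percolation. *J. Phys. A, 21*.

Arratia, R., Goldstein, L., & Gordon, L. (1989). Two moments suffice for Poisson approximations: The Chen–Stein method. *Ann. Probab., 17*.

Austrin, P., & Håstad, J. (2011). Randomly supported independence and resistance. *SIAM J. Comput., 40*.

Beck, J. (1991). An algorithmic approach to the Lovász local lemma I. *Random Structures & Algorithms, 2*.

Ben-Sasson, E., & Wigderson, A. (2001). Short proofs are narrow: Resolution made simple. *J. ACM, 48*.

Bresler, G., & Huang, B. (2021). The algorithmic phase transition of random $k$-SAT for low degree polynomials. *Proc. FOCS*.

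Chen, W.-K., & Tang, S. (2025). On the fitness landscape in the NK model. arXiv:2508.12464.

Choi, S.-S., Jung, K., & Kim, J. H. (2008). Phase transition in a random NK landscape model. *Artificial Intelligence, 172*.

Coja-Oghlan, A. (2010). A better algorithm for random $k$-SAT. *SIAM J. Comput., 39*.

Fan, Y., Shen, J., & Xu, K. (2012). A general model and thresholds for random constraint satisfaction problems. *Artificial Intelligence, 193*.

Frieze, A., & Wormald, N. (2005). Random $k$-SAT: A tight threshold for moderately growing $k$. *Combinatorica, 25*.

Gamarnik, D., & Sudan, M. (2014). Limits of local algorithms over sparse random graphs. *Proc. ITCS*.

Gao, Y., & Culberson, J. (2002). An analysis of phase transition in NK landscapes. *J. Artificial Intelligence Research, 17*. arXiv:1106.4575.

Gao, Y., & Culberson, J. (2007). Consistency and random constraint satisfaction models. *J. Artificial Intelligence Research, 28*.

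Huang, B., & Sellke, M. (2025). Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.

Kauffman, S. (1989). Adaptation on rugged fitness landscapes. In *Lectures in the Sciences of Complexity*. Addison-Wesley.

Kothari, P., Mori, R., O'Donnell, R., & Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *Proc. STOC*. arXiv:1701.04521.

Mitchell, D. (2002). Resolution complexity of random constraints. *Proc. CP*.

Molloy, M., & Salavatipour, M. (2007). The resolution complexity of random constraint satisfaction problems. *SIAM J. Comput., 37*.

Varma, N., & Yoshida, Y. (2021). Average sensitivity of graph algorithms. *Proc. SODA*.

Wein, A. (2022). Optimal low-degree hardness of maximum independent set. *Mathematical Statistics and Learning, 4*.
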